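\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Computational Blessing of Many Agents:\\ Mean Embedding $Q$-Iteration with Individual Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean embedding $Q$-iteration breaks the curse of many agents when a central controller has few actions. If each of $N$ agents takes its own action, the greedy step is a nonconcave search over exponentially many joint actions, most of which never appear in the data. We remove both obstacles for the Gaussian kernel on mean embeddings, with an arbitrary individual state space and nonnegative rewards. For $N\ge C/\eps$, our algorithm learns an $\eps$-optimal policy from $\poly(1/\eps)$ transitions with planning time $2^{O(\eps^{-2/3})}$. Neither bound depends on $N$. Under the gap exponential time hypothesis, the exponent $2/3$ is optimal, while for $N\le c/\eps$ every algorithm needs time $2^{\Omega(N)}$. The complexity therefore grows exponentially until there are about $1/\eps$ agents, and then it drops.
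\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) looks for a policy that maximizes the total reward of a team. Both the joint state space and the joint action space are exponentially large in the number of agents $N$. For interchangeable agents, \citet{wyw} deal with the state space. They represent a population by its kernel mean embedding, model the action-value function by a second kernel on embeddings, and analyze the resulting mean-field fitted $Q$-iteration (MF-FQI). In their model, a central controller chooses among a few actions. They leave open the case where every agent acts. They regard the greedy step as intractable there and suggest policy gradient methods in its place.

Let $\cA$ be the action set of one agent. Individual actions raise two difficulties. (i) The greedy step maximizes a function over $\cA^N$ that need not be additive, monotone or concave. (ii) Any sampling distribution gives some joint action probability at most $|\cA|^{-N}$, so the usual concentration coefficients bring the curse back.

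In this paper, we resolve both difficulties and determine the computational cost. For (i), we show that, once a log-concave factor is removed, a single Hilbert--Schmidt operator dominates every Hessian of the action-value function. The embeddings that a population can reach lie in an ellipsoid of bounded trace. Together, these facts leave only $O(\eps^{-2/3})$ directions to be searched, and convex optimization handles the others. For (ii), we give an explicit exploration rule in which all agents correlate their actions with a few random leaders. A small mean squared error under this rule implies a small error at every joint action.

Our lower bounds apply to all algorithms, including policy gradient methods. They show that the problem is hardest at $N\asymp1/\eps$, where it takes time $2^{\Omega(1/\eps)}$. Multiplying the number of agents by a constant brings this down to $2^{\Theta(\eps^{-2/3})}$. The blessing of many agents in \citet{wyw} is that a population is estimated better from more observations. Here the decision problem itself becomes easier.

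\vskip4pt
\noindent{\bf Our Contribution.} (i) We give a greedy step with a global guarantee, whose planning time is independent of $N$ and of the state space. (ii) We extend MF-FQI to individual actions, with polynomial sample complexity and no concentration coefficient over actions. (iii) We prove matching conditional lower bounds on the running time, which locate a phase transition at $N\asymp1/\eps$.

\vskip4pt
\noindent{\bf Related Works.} Mean-field control with individual actions is usually lifted to a decision process on distributions; see \citet{cl}. The $Q$-learning algorithm of \citet{gu} uses a net that is exponentially large in the number of individual states. \citet{anand} subsample $\widetilde O(\eps^{-2})$ agents, at a cost exponential in that number or in the size of the individual state-action space. \citet{pasztor} allow continuous states, but their guarantee presupposes a solution of the planning problem. Other work makes the greedy step easy through an additive or monotone factorization \citep{vdn,qmix}, or assumes an oracle for it \citep{zhu,tkachuk}. The last two papers also use that oracle to cover a large action set. Our exploration rule needs no optimization.

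Several of our tools are classical. Many small agents convexify a problem \citep{starr}. \citet{bonnans} obtain an $O(1/N)$ relaxation gap by independent randomization, and apply the Frank--Wolfe method when the aggregate cost is convex. Searching a grid in the nonconvex directions and solving convex subproblems is an idea of \citet{vavasis}. Low-rank approximation gives schemes with time $2^{\widetilde O(\eps^{-2})}$ for dense quadratic problems \citep{fk}. We turn a target embedding into a decision rule by the approachability argument of \citet{blackwell}. To our knowledge, the exponent $2/3$, the phase transition and the coverage inequality are new.

\vskip4pt
\noindent{\bf Notations.} We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. For a positive semidefinite operator $D$, we write $\|x\|_D^2=\la x,Dx\ra$ and denote its $j$-th largest eigenvalue by $\lambda_j(D)$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$. Positive constants $C,c$ may change from line to line. They never depend on $N$, $\eps$ or the state space. Upper bounds charge unit cost for arithmetic, elementary functions, kernel evaluations and drawing a random agent, and polynomial cost for an eigendecomposition. Lower bounds concern ordinary randomized algorithms.

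\section{MARL with Individual Actions via Mean Embedding}

We first describe the decision process, then the geometry of the embedding, and finally the algorithm.

\subsection{Individual Actions in MARL}

Each agent has a state in a measurable space $\cS$ and an action in a finite set $\cA$. An episode starts from a fixed initial distribution and has at most $H$ stages. At stage $h$, the team is in a joint state $\bs\in\cS^N$ and takes a joint action $\ba\in\cA^N$. It receives a reward $r\in[0,1]$, and then either moves to a random state $\bs'$ or terminates. For a function $V$ on $\cS^N$, set to zero upon termination, we define
\[
(T_hV)(\bs,\ba)=\EE\bigl[r+V(\bs')\mid \bs,\ba\bigr].
\]
Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^*=\sup_\pi J(\pi)$. The supremum includes fully centralized policies that treat every agent differently.

\subsection{Mean Embedding}\label{sec:emb}

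Let $k$ be a measurable kernel on $\cS\times\cA$, bounded by one. We denote its reproducing kernel Hilbert space (RKHS), assumed separable, by $\cH$, and its feature map by $\phi$. The mean embedding and the Gaussian kernel on $\cH$ are
\[
\mu(\bs,\ba)=\frac1N\sum_{i=1}^N\phi(s_i,a_i),\qquad K(x,y)=e^{-\|x-y\|^2/2}.
\]
We write $\|Q\|$ for the norm in the RKHS $\cH(K)$. Expanding $e^{\la x,y\ra}$ shows that every $Q\in\cH(K)$ has the form
\begin{equation}\label{eq:fock}
Q(x)=e^{-\|x\|^2/2}f(x),\qquad f(x)=\sum_{l\ge0}\frac{\la f_l,x^{\otimes l}\ra}{\sqrt{l!}},\qquad \|Q\|^2=\|f\|^2:=\sum_{l\ge0}\|f_l\|^2,
\end{equation}
with symmetric tensors $f_l\in\cH^{\otimes l}$. Algorithms receive $Q$ as a \emph{kernel expansion} $\sum_j\alpha_jK(\cdot,y_j)$, where each $y_j$ is a finite linear combination of features. The \emph{length} of the expansion is its total number of terms.

Fix $\bs$. Let $\cU$ be the space of functions $\theta$ on $[N]\times\cA$ with $\sum_a\theta(i,a)=0$ for all $i$, equipped with the $L_2$ norm of the uniform distribution. A \emph{tilt} is an element $\theta\ge-1$ of $\cU$. Under $\EE_\theta$, the agents act independently, and agent $i$ plays $a$ with probability $(1+\theta(i,a))/|\cA|$. Every product distribution arises in this way, and $\|\theta\|^2\le|\cA|$. Define
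\[
\chi(s,a)=\phi(s,a)-\frac1{|\cA|}\sum_{a'}\phi(s,a'),\qquad X\theta=\frac1{N|\cA|}\sum_{i,a}\theta(i,a)\chi(s_i,a).
\]
With $x_0=\EE_0[\mu(\bs,\ba)]$, we have
\begin{equation}\label{eq:X}
\EE_\theta[\mu(\bs,\ba)]=x_0+X\theta,\qquad \|X\|_\HS^2\le\frac1{N|\cA|}\sum_{i,a}\|\chi(s_i,a)\|^2\le1.
\end{equation}
As $\theta$ ranges over tilts, these means fill out $\cC(\bs)$, the convex hull of $\{\mu(\bs,\ba):\ba\in\cA^N\}$. This set lies in the unit ball of $\cH$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $\|Q\|\le1$. There is an operator $D\succeq0$ with $\|D\|_\HS\le5$ such that
\[
-D\preceq\nabla^2f(x)\preceq D\qquad\text{for all }\|x\|\le1.
\]
It is computable from a kernel expansion in polynomial time. Moreover, $\|\nabla Q\|$ and $\|\nabla^2Q\|$ are bounded by an absolute constant on the unit ball, and every tilt satisfies
\begin{equation}\label{eq:round}
\bigl|\EE_\theta[Q(\mu(\bs,\ba))]-Q(x_0+X\theta)\bigr|\le C/N.
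\end{equation}
\end{lemma}

\begin{lemma}[Net]\label{lem:net}
Let $0\preceq D\preceq CI$, and let $b_j=\lambda_j(|\cA|X^*DX)$. There is a set $Y\subseteq\cC(\bs)$ with
\[
|Y|\le\prod_{j:\,b_j>\eps}8\sqrt{b_j/\eps}
\]
such that every $x\in\cC(\bs)$ has some $y\in Y$ with $\|x-y\|_D^2\le10\eps$. The time to construct $Y$ is this bound times a polynomial in the input size and $1/\eps$.
\end{lemma}

We prove these lemmas in \S\ref{pf:curv} and \S\ref{pf:net}.

\subsection{Fitted $Q$-Iteration with Individual Actions}

True action values are nonnegative, so it suffices to maximize the positive part of a fitted function. Given $\bs$ and a kernel expansion with $\|Q\|\le1$, the \emph{greedy problem} with accuracy $\eps$ asks for a random joint action $\ba$ such that
\[
\EE\bigl[Q(\mu(\bs,\ba))_+\bigr]\ge v^*-\eps,\qquad\text{where } v^*=\max_{\ba'\in\cA^N}Q(\mu(\bs,\ba'))_+.
\]
The \emph{signed} greedy problem omits the positive parts. For $w\in\cH$, let $\br(w,s)$ be the action that maximizes $\la w,\phi(s,a)\ra$, with ties broken in a fixed order.

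\vskip4pt
\noindent{\bf Algorithm 1 (Greedy Step).} The inputs are $Q$, $\bs$ and $\eps\in(0,1)$. Set $m=\lceil|\cA|/\eps^2\rceil$.
\begin{enumerate}
\item Draw $m$ agents uniformly with replacement. Let $\widehat\cC$ be the set $\cC(\cdot)$ of this sampled population. Compute $D$ from Lemma \ref{lem:curv} and a net $Y\subseteq\widehat\cC$ from Lemma \ref{lem:net}.
\item For each $y\in Y$ and each $\tau\in\eps\mathbb Z\cap[0,1]$, maximize the concave function
\[
g_{y,\tau}(x)=f(y)+\la\nabla f(y),x-y\ra-\tfrac12\|x-y\|_D^2-\tau e^{\|x\|^2/2}
\]
over $\widehat\cC$ to accuracy $\eps$. Among the resulting points, let $\hat x$ have the largest value of $Q$.
\item Set $w_0=0$. For $t=1,\dots,m$, draw a fresh uniform agent, with state $z_t$, and set
\[
w_t=w_{t-1}+\hat x-\phi\bigl(z_t,\br(w_{t-1},z_t)\bigr).
\]
\item Report the value $\hat v=Q(\hat x)_+$ and broadcast $w_0,\dots,w_{m-1}$. Each agent $i$ independently picks one of these vectors $w$ uniformly and plays $\br(w,s_i)$.
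\end{enumerate}

\noindent{\bf Leader Exploration.} The actions in the batch are generated as follows. Draw $L$ with $\Pr(L=l)=2^{-l}$ for $l\ge1$, and draw $\rho$ uniformly from $[-1,1]$. For each $j\le L$, independently draw a uniform agent $i_j$, a uniform action $a'_j$, and $\zeta_j\in\{-1,0,1\}$ with probabilities $1/4,1/2,1/4$. The agents then act according to
\begin{equation}\label{eq:leader}
\theta(i,a)=\frac{\rho}{4L}\sum_{j=1}^L\zeta_j\la\chi(s_i,a),\chi(s_{i_j},a'_j)\ra.
\end{equation}
This is a tilt because $\|\chi\|\le2$. We denote the resulting law of $\ba$ by $\pi_0(\cdot\mid\bs)$.

\vskip4pt
\noindent{\bf Algorithm 2 (MF-FQI with Individual Actions).} For each stage $h$, the batch contains $n$ transitions $(\bs_j,\ba_j,r_j,\bs_j')$ with $\bs_j\sim\nu_h$ and $\ba_j\sim\pi_0(\cdot\mid\bs_j)$. All transitions are independent. The parameters are $R$ and $\eps$. Set $v_{H+1}=0$, and do the following for $h=H,\dots,1$.
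\begin{enumerate}
\item For each $j$, let $\hat\mu_j$ be the mean embedding of $n$ agents drawn with replacement from $(\bs_j,\ba_j)$.
\item Let $Q_h$ minimize $n^{-1}\sum_j\bigl(Q(\hat\mu_j)-r_j-v_{h+1}(\bs'_j)\bigr)^2$ over $\|Q\|\le R$, to accuracy $n^{-1/2}$.
\item At a state $\bs$, the policy $\hat\pi_h$ runs Algorithm 1 on $(Q_h/R,\bs,\eps)$. The value $v_h(\bs)$ is $\min\{R\hat v,H-h+1\}$. Every call uses fresh randomness.
\end{enumerate}
By the representer theorem, step 2 is a convex quadratic program over an ellipsoid in $n$ variables.

\section{Main Results}

Our first two theorems settle difficulties (i) and (ii). They hold for every kernel $k$ bounded by one and every joint state.

\begin{theorem}[Greedy Step]\label{thm:greedy}
Let $\|Q\|\le1$ be given by a kernel expansion of length $\ell$. For an absolute constant $C$, Algorithm 1 satisfies
\[
\EE|\hat v-v^*|\le C(\eps+1/N),\qquad \EE\bigl[Q(\mu(\bs,\ba))_+\bigr]\ge v^*-C(\eps+1/N).
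\]
Steps 1--3 take time $\poly(\ell,|\cA|,1/\eps)\cdot\exp\bigl(19(|\cA|/\eps)^{2/3}\bigr)$. In step 4, each agent makes $O(|\cA|^3/\eps^2)$ kernel evaluations. A variant with the exponential factor $\exp(C|\cA|/\eps)$ gives the same guarantees for the signed problem.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:greedy}.
\end{proof}

\begin{theorem}[Coverage of Joint Actions]\label{thm:cover}
Let $\|Q\|\le1$ and $\eta^2=\EE_{\ba\sim\pi_0(\cdot\mid\bs)}[Q(\mu(\bs,\ba))^2]$. For constants depending only on $|\cA|$,
\[
\max_{\ba\in\cA^N}|Q(\mu(\bs,\ba))|\le C\bigl(\eta^{1/6}+e^{-cN^{1/24}}\bigr).
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:cover}.
\end{proof}

Independent uniform actions satisfy no such inequality. Under them, $f(x)=\la w,x-x_0\ra$ has root mean square $O(N^{-1/2})$, while its maximum can be of constant order.

Two assumptions connect these theorems to the decision process.

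\begin{assumption}[Bellman Closure]\label{asu:close}
For every $h$ and every measurable $V:\cS^N\to[0,H-h]$, there is $Q\in\cH(K)$ with $\|Q\|\le R$ and $\sup|T_hV-Q\circ\mu|\le\psi_T$, where $\psi_T\le1$.
\end{assumption}

\begin{assumption}[Concentration of States]\label{asu:conc}
Under every policy, the law of the nonterminal state at stage $h$ has a density with respect to $\nu_h$ whose $L_2(\nu_h)$ norm is at most $\Phi$.
\end{assumption}

Assumption \ref{asu:close} is the closure condition of kernel reinforcement learning \citep{yjwwj}. It concerns all bounded $V$, whereas \citet{wyw} constrain only the backups of fitted functions. On the other hand, we need no eigenvalue decay, and Assumption \ref{asu:conc} does not involve actions.

For example, let the mean reward be $Q_0\circ\mu$. Let the transition law be $\sum_{j\ge1}Q_j(\mu)P_j$, where the $P_j$ are arbitrary distributions on $\cS^N$, $Q_j\ge0$, and $\sum_{j\ge1}Q_j\le1$. Take $\nu_1$ to be the initial distribution and $\nu_h\propto\sum_{j\ge1}\|Q_j\|P_j$ for $h\ge2$. If $\sum_{j\ge0}\|Q_j\|$ is bounded, both assumptions hold uniformly in $N$, with $\psi_T=0$.

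\begin{theorem}[Guarantee of Algorithm 2]\label{thm:rl}
Under Assumptions \ref{asu:close} and \ref{asu:conc},
\[
J^*-\EE[J(\hat\pi)]\le C\bigl(\eps+1/N+n^{-1/24}+\psi_T^{1/6}\bigr),
\]
where $C$ depends only on $|\cA|$, $H$, $R$ and $\Phi$. With these parameters fixed, the algorithm runs in time $\poly(n)\cdot2^{O(\eps^{-2/3})}$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:rl}.
\end{proof}

Thus, if $\psi_T=0$ and $N\ge C/\eps$, an $\eps$-optimal policy is learned from $\poly(1/\eps)$ transitions in time $2^{O(\eps^{-2/3})}$. Only $\poly(1/\eps)$ agents are observed in each transition, and executing the policy takes time linear in $N$.

For the lower bounds, we use the following hypothesis. It follows from the randomized gap exponential time hypothesis (Gap-ETH) of \citet{dinur} and \citet{mr} through the linear-size reductions of \citet{py}.

\begin{assumption}[Gap-ETH for Maximum Cut]\label{asu:eth}
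There are constants $\Delta$ and $\xi>0$ such that no randomized algorithm with running time $2^{o(d)}$ finds, with probability $2/3$, a $(1-\xi)$-approximate maximum cut in every graph with $d$ vertices and degrees between $1$ and $\Delta$.
\end{assumption}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\cA=\{-1,1\}$, let $\cS$ be the unit ball of $\ell_2$, and let
\[
k\bigl((s,a),(s',a')\bigr)=e^{-\|as-a's'\|^2/2}.
\]
Let $N(\eps)\ge1/\eps$ be efficiently computable and polynomially bounded in $1/\eps$. Under Assumption \ref{asu:eth}, there is $c>0$ such that, even on inputs of size $\poly(1/\eps)$, no algorithm solves
\begin{enumerate}
\item[(a)] the greedy problem with $\eps=c/N$ in time $2^{o(N)}$;
\item[(b)] the greedy problem with $N=N(\eps)$ in time $2^{o(\eps^{-2/3})}$;
\item[(c)] the signed greedy problem with $N=N(\eps)$ in time $2^{o(1/\eps)}$.
\end{enumerate}
Parts (a) and (b) also hold for learning and executing a policy with expected suboptimality $\eps$. This is so even if $H=R=\Phi=1$, $\psi_T=0$, and the learner chooses its joint actions adaptively.
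\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:lower}.
\end{proof}

\noindent{\bf Phase Transition.} Take two actions per agent and ignore polynomial factors. Under Assumption \ref{asu:eth}, the worst-case complexity of the greedy problem has two regimes.
\begin{enumerate}
\item For $N\le c/\eps$, it is $2^{\Theta(N)}$. Exhaustive search is optimal up to the constant in the exponent.
\item For $N\ge C/\eps$, it is $2^{\Theta(\eps^{-2/3})}$, far below the cost $2^{\Theta(1/\eps)}$ at the end of the first regime.
\end{enumerate}
The same drop occurs for learning, by Theorems \ref{thm:rl} and \ref{thm:lower}. The barrier at $N\asymp1/\eps$ is computational. Indeed, with exhaustive search in place of Algorithm 1, the proof of Theorem \ref{thm:rl} replaces $\eps+1/N$ by $e^{-cN^{1/24}}$, so polynomially many transitions suffice there too.

The drop comes from the factor $e^{-\|x\|^2/2}$ in \eqref{eq:fock}, which is curved in every direction. For a small team, it poses a hard discrete balancing problem. A large team can randomize, and then the log-concavity of this factor makes it harmless. For negative values the curvature has the wrong sign, and part (c) shows that the complexity levels off at $2^{\Theta(1/\eps)}$ without dropping. Adding a constant does not convert one case into the other, since it does not preserve the bound on $\|Q\|$.

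\vskip4pt
\noindent{\bf Smoother Kernels.} Algorithm 1 adapts to the spectrum of $k$, as shown at the end of \S\ref{pf:greedy}. If every population has $\lambda_j(X^*X)\le Cj^{-\beta}$, the exponent $2/3$ becomes $2/(2\beta+1)$. If $\lambda_j(X^*X)\le C\exp(-cj^{1/p})$, the time is quasi-polynomial, namely $\exp(O(\log^{p+1}(1/\eps)))$.

\section{Limitation and Future Work}

We have determined the computational exponent, but not the statistical one. The rate $n^{-1/24}$ and the constants in Theorem \ref{thm:cover} are not optimized. The learning guarantee prescribes how actions in the batch are sampled, and it still assumes coverage of states. It also uses closure for all bounded value functions, which keeps the error of the greedy step from being amplified by the regression. We do not know whether the exponent $2/3$ for learning survives under closure for fitted functions alone. Finally, part (a) of Theorem \ref{thm:lower} uses high-dimensional individual states. Whether a similar peak occurs in fixed dimension is open.

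\appendix
\section{Proof of Main Results}\label{sec:pf}

We use the following form of the Frank--Wolfe guarantee \citep{jaggi}. A concave function with a $C$-Lipschitz gradient can be maximized to accuracy $\eps$ over a compact convex set of diameter at most two with $O(C/\eps)$ linear maximizations. Over $\cC(\bs)$, the functional $\la w,\cdot\ra$ is maximized by letting each agent play $\br(w,s_i)$. All vectors in Algorithm 1 lie in the span of polynomially many features, so all computations can be done through their Gram matrix.

\subsection{Proof of Theorem \ref{thm:greedy}}\label{pf:greedy}

\noindent{\bf Sampling.} Write $\cC=\cC(\bs)$, and let $\delta$ be the Hausdorff distance between $\cC$ and $\widehat\cC$. It equals the largest difference of their support functions on the unit ball. These support functions are the population mean and the sample mean of $s\mapsto\max_a\la w,\phi(s,a)\ra$.

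Let $\hat s_1,\dots,\hat s_m$ be the sampled states. The maximum is $1$-Lipschitz on Euclidean space, so the vector contraction inequality \citep{maurer} gives, for independent uniform signs,
\[
\EE\sup_{\|w\|\le1}\sum_i\sigma_i\max_a\la w,\phi(\hat s_i,a)\ra
\le\sqrt2\,\EE\Bigl\|\sum_{i,a}\sigma_{i,a}\phi(\hat s_i,a)\Bigr\|\le\sqrt{2m|\cA|}.
\]
Symmetrizing each of the two one-sided deviations yields $\EE\delta\le4\sqrt{2|\cA|/m}\le6\eps$. By \eqref{eq:round}, we have $0\le\max_\cC Q_+-v^*\le C/N$. Since $Q$ is Lipschitz,
\begin{equation}\label{eq:samp}
\bigl|\max\nolimits_{\widehat\cC}Q_+-v^*\bigr|\le C(\delta+1/N).
\end{equation}

\noindent{\bf Optimization.} Let $x^*$ maximize $Q$ on $\widehat\cC$. We claim that
\begin{equation}\label{eq:opt}
Q(\hat x)_+\ge Q(x^*)_+-12\eps.
\end{equation}
This is trivial if $Q(x^*)<0$. Otherwise, since $|Q|\le1$, some level $\tau$ satisfies $\tau\le Q(x^*)<\tau+\eps$. Choose $y\in Y$ with $\|x^*-y\|_D^2\le10\eps$. Taylor's theorem and Lemma \ref{lem:curv} give, for all $x\in\widehat\cC$,
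\[
e^{\|x\|^2/2}(Q(x)-\tau)-\|x-y\|_D^2\le g_{y,\tau}(x)\le e^{\|x\|^2/2}(Q(x)-\tau).
\]
The left inequality shows that $g_{y,\tau}(x^*)\ge-10\eps$. The point $x$ computed for $(y,\tau)$ therefore has $g_{y,\tau}(x)\ge-11\eps$. The right inequality then gives $Q(x)\ge\tau-11\eps$, which proves \eqref{eq:opt}. Together with \eqref{eq:samp}, this proves the bound on $\EE|\hat v-v^*|$.

\vskip4pt
\noindent{\bf Broadcast.} Condition on steps 1 and 2, so that $\hat x$ is a fixed point within distance $\delta$ of $\cC$. Let $\phi_t=\phi(z_t,\br(w_{t-1},z_t))$, and let $x_t$ be its mean given the past. Then $x_t$ maximizes $\la w_{t-1},\cdot\ra$ over $\cC$, so
\[
\la w_{t-1},\hat x-x_t\ra\le\delta\|w_{t-1}\|.
\]
Hence $\omega_t=(\EE\|w_t\|^2)^{1/2}$ satisfies $\omega_t^2\le(\omega_{t-1}+\delta)^2+4$. By induction, $\omega_t\le\delta t+2\sqrt t$.

Given the broadcast, the agents act independently, and their embedding has mean $\bar x=m^{-1}\sum_tx_t$. We have
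\[
\hat x-\bar x=\frac{w_m}m+\frac1m\sum_{t=1}^m(\phi_t-x_t).
\]
The summands are martingale differences with second moment at most one. Thus $\EE\|\hat x-\bar x\|\le\delta+3/\sqrt m$. By Jensen's inequality and \eqref{eq:round}, the conditional mean of $Q(\mu(\bs,\ba))_+$ is at least $Q(\bar x)_+-C/N$. The second bound follows from the first and the Lipschitz continuity of $Q$.

\vskip4pt
\noindent{\bf Running time.} Each $g_{y,\tau}$ is concave because $\tau\ge0$, and its Hessian is bounded on the unit ball. It remains to bound $|Y|$. Lemma \ref{lem:curv} gives $\lambda_j(D)\le5/\sqrt j$. Applied to the sampled population, \eqref{eq:X} gives $\lambda_j(X^*X)\le1/j$. Singular values satisfy $\sigma_{2j-1}(AB)\le\sigma_j(A)\sigma_j(B)$. Applying this to $D^{1/2}X$, we obtain
\begin{equation}\label{eq:weyl}
b_{2j}\le b_{2j-1}\le|\cA|\,\lambda_j(D)\,\lambda_j(X^*X).
\end{equation}
Therefore $b_j\le15|\cA|j^{-3/2}$. Whenever $b_j\le\eps(r_0/j)^q$ for all $j$, Lemma \ref{lem:net} yields
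\begin{equation}\label{eq:count}
\log|Y|\le\sum_{j\le r_0}\Bigl(\log8+\frac q2\log\frac{r_0}j\Bigr)\le(\log8+q/2)\,r_0.
\end{equation}
Taking $q=3/2$ and $r_0=(15|\cA|/\eps)^{2/3}$ proves the time bound. Each $w_t$ is a combination of $O(m|\cA|)$ features, which gives the cost per agent.

For the signed problem, use $Q$ in place of $f$, take $D=CI$ and $\tau=0$, and report $Q(\hat x)$. Then $Q(x)-\|x-y\|_D^2\le g_{y,0}(x)\le Q(x)$, so $Q(\hat x)\ge Q(x^*)-11\eps$. The other steps are unchanged, and \eqref{eq:count} applies with $q=1$ and $r_0=C|\cA|/\eps$.

Finally, if $\lambda_j(X^*X)\le Cj^{-\beta}$, then \eqref{eq:weyl} permits $q=\beta+1/2$ in \eqref{eq:count}. If $\lambda_j(X^*X)\le C\exp(-cj^{1/p})$, the product in Lemma \ref{lem:net} has $O(\log^p(1/\eps))$ factors, each of size $O(\eps^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:cover}}\label{pf:cover}

Constants in this proof may depend on $|\cA|$. Let $G=X^*X$, so that $0\preceq G\preceq I$, and let $W=G+N^{-1/4}I$. Let $\tilde f$ be the series in \eqref{eq:fock} truncated at degree $l_0=\lfloor N^{1/24}/2\rfloor$. On the unit ball, $|f-\tilde f|\le C2^{-l_0}$. We need two lemmas, proved in \S\ref{pf:ext} and \S\ref{pf:coef}.

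\begin{lemma}[Randomized Actions]\label{lem:ext}
There are symmetric tensors $U_l\in\cU^{\otimes l}$ with $\|U_l\|\le C^{l+1}/\sqrt{l!}$ such that every tilt satisfies
\[
\Psi(\theta):=\EE_\theta[\tilde f(\mu(\bs,\ba))]=\sum_{l\ge0}\la U_l,(W^{1/2}\theta)^{\otimes l}\ra.
\]
\end{lemma}

\begin{lemma}[Taylor Coefficients]\label{lem:coef}
Let $g(\rho)=\sum_lc_l\rho^l$ with $|c_l|\le C_0^{l+1}/\sqrt{l!}$. Let $\|g\|_2$ be its $L_2$ norm under the uniform distribution on $[-1,1]$. Then $\sup_l|c_l|\le C\|g\|_2^{5/6}$, where $C$ depends only on $C_0$.
\end{lemma}

We first describe $\pi_0$ in another way. Define a random $u\in\cU$ by choosing, with equal probability, one of
\[
u(i,a)=\tfrac14\la\chi(s_i,a),\chi(s_{i'},a')\ra,\qquad u(i,a)=\mathbf 1\{a=a_i''\}-1/|\cA|.
\]
Here $(i',a')$ is uniform on $[N]\times\cA$, and $\ba''$ is uniform on $\cA^N$. In both cases $|u|\le1$. Take independent copies $u_j$ and uniform signs $\sigma_j$, and set
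\[
\bar u=\frac1L\sum_{j=1}^L\sigma_ju_j,\qquad\theta=\rho\bar u.
\]
A direction of the second kind has mean zero and is independent across agents. Averaging over it has the same effect on the law of $\ba$ as replacing it by zero. Thus the joint action generated by $\theta$ has law $\pi_0(\cdot\mid\bs)$. Jensen's inequality gives
\[
\bigl(\EE[\Psi(\rho\bar u)^2]\bigr)^{1/2}\le\bar\eta:=\sqrt e\,\eta+C2^{-l_0}.
\]

Next we compute the second moment of $u$. For $\theta'\in\cU$, the inner product $\la u,\theta'\ra$ equals $(G\theta')(i',a')/4$ in the first case. In the second case it equals $(N|\cA|)^{-1}\sum_i\theta'(i,a''_i)$. Since $W^4\preceq8(G^2+I/N)$, we get
\begin{equation}\label{eq:cov}
\EE[u\otimes u]=\frac{G^2}{32}+\frac{I}{2N|\cA|^2}\succeq cW^4.
\end{equation}

For fixed $\bar u$, the function $g(\rho)=\Psi(\rho\bar u)$ has coefficients $c_l=\la U_l,(W^{1/2}\bar u)^{\otimes l}\ra$. Lemma \ref{lem:coef} applies because $\|\bar u\|\le1$ and $\|W\|\le2$. It yields $\EE[c_l^2]\le C\bar\eta^{5/3}$. Given $L=l\ge1$, polarization gives
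\[
\EE_\sigma[\sigma_1\cdots\sigma_l\,c_l]=\frac{l!}{l^l}\,\la U_l,W^{1/2}u_1\otimes\dots\otimes W^{1/2}u_l\ra.
\]
We square this identity and average over the $u_j$. Using \eqref{eq:cov}, $l^l/l!\le e^l$ and $\Pr(L=l)=2^{-l}$, we obtain
\[
\la U_l,(W^5)^{\otimes l}U_l\ra\le C^{l+1}\bar\eta^{5/3}.
\]
This also holds for $l=0$, since $c_0=U_0$. H\"older's inequality in an eigenbasis of $W^{\otimes l}$ now shows that every tilt satisfies
\[
|\la U_l,(W^{1/2}\theta)^{\otimes l}\ra|
\le|\cA|^{l/2}\la U_l,(W^5)^{\otimes l}U_l\ra^{1/10}\|U_l\|^{4/5}
\le\frac{C^{l+1}}{(l!)^{2/5}}\,\bar\eta^{1/6}.
\]
The sum over $l$ converges, so $|\Psi(\theta)|\le C\bar\eta^{1/6}$. A deterministic joint action $\ba$ corresponds to a tilt with $\Psi(\theta)=\tilde f(\mu(\bs,\ba))$. The theorem follows from $|Q|\le|f|\le|\tilde f|+C2^{-l_0}$. \qed

\subsection{Proof of Theorem \ref{thm:rl}}\label{pf:rl}

Let $V_h(\bs)$ be the mean of $v_h(\bs)$ over the randomness of Algorithm 1. Define
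\[
F_h=T_hV_{h+1},\qquad e_h(\bs)=\max_\ba|Q_h(\mu(\bs,\ba))-F_h(\bs,\ba)|.
\]
The function $F_h$ takes values in $[0,H-h+1]$.

\vskip4pt
\noindent{\bf One-step error.} Condition on $Q_{h+1}$. The triples $(\bs_j,\ba_j,r_j+v_{h+1}(\bs_j'))$ are then independent and identically distributed, with regression function $F_h$. The ball $\{\|Q\|\le R\}$ has Rademacher complexity at most $R/\sqrt n$. By symmetrization and contraction, the empirical squared loss at the exact embeddings differs from its mean by at most $C/\sqrt n$ in expectation, uniformly over the ball. Replacing the embeddings by $\hat\mu_j$ adds another $C/\sqrt n$, because the ball is uniformly Lipschitz and $\EE\|\hat\mu_j-\mu(\bs_j,\ba_j)\|\le n^{-1/2}$.

Let $Q^\sharp$ be the approximation of $F_h$ from Assumption \ref{asu:close}. Comparing the losses of $Q_h$ and $Q^\sharp$ gives
\[
\EE\|Q_h\circ\mu-F_h\|^2_{L_2(\nu_h\otimes\pi_0)}\le\psi_T^2+C/\sqrt n.
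\]
Let $\eta(\bs)$ be the $L_2(\pi_0(\cdot\mid\bs))$ norm of $(Q_h-Q^\sharp)\circ\mu$. Then $\EE\|\eta\|^2_{L_2(\nu_h)}\le C(\psi_T^2+n^{-1/2})$. Theorem \ref{thm:cover}, applied to $(Q_h-Q^\sharp)/(2R)$, shows that
\[
e_h\le\psi_T+C\bigl(\eta^{1/6}+e^{-cN^{1/24}}\bigr).
\]
By Jensen's inequality,
\begin{equation}\label{eq:onestep}
\EE\|e_h\|_{L_2(\nu_h)}\le C\bigl(\psi_T^{1/6}+n^{-1/24}+e^{-cN^{1/24}}\bigr).
\end{equation}

\noindent{\bf Error propagation.} Let $\eps'=CR(\eps+1/N)$. Truncation to the range $[0,H-h+1]$, from either side, does not increase the distance to a number in that range. Theorem \ref{thm:greedy} therefore gives, at every state,
\[
|V_h-\max_\ba F_h|\le e_h+\eps',\qquad \EE_{\ba\sim\hat\pi_h}[F_h]\ge\max_\ba F_h-2e_h-\eps'.
\]
For any policy $\pi$, telescoping along an episode gives
\[
J(\pi)-\EE[V_1(\bs_1)]=\sum_{h=1}^H\EE_\pi\bigl[F_h(\bs_h,\ba_h)-V_h(\bs_h)\bigr],
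\]
where terms after termination are zero. For every $\pi$, the $h$-th summand is at most $\EE_\pi[e_h]+\eps'$. For $\hat\pi$, it is at least $-3\EE_{\hat\pi}[e_h]-2\eps'$. Assumption \ref{asu:conc} and the Cauchy--Schwarz inequality yield
\[
J^*-J(\hat\pi)\le3H\eps'+4\Phi\sum_{h=1}^H\|e_h\|_{L_2(\nu_h)}.
\]
The error bound follows from \eqref{eq:onestep} and $e^{-cN^{1/24}}\le C/N$. The algorithm solves $H$ quadratic programs and makes at most $Hn$ calls to Algorithm 1, on expansions of length $O(n^2)$. This proves the time bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Take a graph as in Assumption \ref{asu:eth}, with vertex set $[d]$ and edge set $E$. Its maximum cut has size $\cut^*\ge|E|/2\ge d/4$. For $u\in[-1,1]^d$, define
\[
\cut(u)=\sum_{ij\in E}\frac{1-u_iu_j}2.
\]
This function is multilinear, so $u$ can be rounded to signs, one coordinate at a time, without decreasing it. By Markov's inequality, an algorithm with expected loss $\eps$ has loss at most $4\eps$ with probability at least $3/4$. In each part, we extract from such an output a vector $u$ with $\cut(u)\ge(1-\xi)\cut^*$.

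Write $\chi(s)=\chi(s,1)$, so that $\chi(s,a)=a\chi(s)$. For the given kernel, $\chi(0)=0$, and $\chi(s)$ is orthogonal to $\phi(s',1)+\phi(s',-1)$ for all $s,s'$. Hence
\begin{equation}\label{eq:sinh}
\|\mu(\bs,\ba)\|^2=\|x_0\|^2+\Bigl\|\frac1N\sum_ia_i\chi(s_i)\Bigr\|^2,\qquad
\la\chi(s),\chi(s')\ra=\frac{\sinh\la s,s'\ra}e\ \text{ for unit }s,s'.
\end{equation}

\noindent{\bf Part (a).} Assign to vertex $j$ the indicator vector of its edges. Pad it with private coordinates to have $\Delta$ ones, and normalize it to a unit vector $z_j$. For $i\ne j$, the inner product $\la z_i,z_j\ra$ is $1/\Delta$ on edges and zero otherwise. Take $N=d$, $s_j=z_j$ and $Q=K(\cdot,0)$. This function is positive and has norm one. By \eqref{eq:sinh},
\[
\|\mu(\bs,\ba)\|^2=\text{const}-c_0\,\cut(\ba)/d^2,\qquad c_0=4\sinh(1/\Delta)/e.
\]
Since $\|\mu\|\le1$, the loss of $\ba$ is at least $c_0(\cut^*-\cut(\ba))/(4d^2)$. Accuracy $\eps=c/d$, for a small constant $c$, therefore gives the required cut.

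\vskip4pt
\noindent{\bf Part (c).} In each edge coordinate of the vectors $z_j$, reverse the sign at one endpoint. Now $\la z_i,z_j\ra=-1/\Delta$ on edges. Set $\eps=c/d$, so that $N\ge d$. Place $n_0=\lfloor N/d\rfloor$ agents at each $z_j$ and the others at $0$. Take $Q=-K(\cdot,0)$. If $u_j$ is the mean action at $z_j$, then \eqref{eq:sinh} and $u_j^2\le1$ give
\[
\|\mu(\bs,\ba)\|^2\le\text{const}+c_0(n_0/N)^2\cut(u),
\]
with equality for sign vectors $u$. As $n_0/N\ge1/(2d)$, the loss is at least $c_0(\cut^*-\cut(u))/(16d^2)$. We conclude as in part (a).

\vskip4pt
\noindent{\bf Part (b).} Let $z_0,\dots,z_d$ be orthonormal states. By \eqref{eq:sinh}, the vectors $\chi(z_j)$ are orthogonal, with squared norm $\lambda=\sinh(1)/e$. Set $w_j=\chi(z_j)/\lambda$, $\vartheta=\xi/8$ and $\eps=cd^{-3/2}$. For small $c$ we have $N\ge d/\vartheta$. Place $n_0=\lfloor\vartheta N/d\rfloor$ agents at each of $z_1,\dots,z_d$, and the others at $z_0$. With $u_j$ the mean action at $z_j$, we have $\la w_j,\mu-x_0\ra=(n_0/N)u_j$ for $j\ge1$. Define
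\[
q(x)=\sum_{ij\in E}\la w_i-w_j,x-x_0\ra^2=\la x-x_0,Z(x-x_0)\ra.
\]
In an orthonormal basis, $Z$ is $\lambda^{-1}$ times the graph Laplacian, so $\|Z\|_\HS\le2\Delta\sqrt d/\lambda$. In the norm \eqref{eq:fock}, $\|q\|\le3\|Z\|_\HS$. Also,
\[
q(\mu)\le4(n_0/N)^2\cut(u),
\]
with equality for sign vectors $u$.

To obtain a kernel expansion, replace each square $y^2$ in $q$ by $2(\cosh(ty)-1)/t^2$, and call the result $q_t$. It is a nonnegative function and a linear combination of $O(d)$ exponentials. The binomial theorem gives $\|\la w,\cdot-x_0\ra^l\|\le(2\|w\|)^l\sqrt{l!}$. For small $t$, it follows that $\|q_t-q\|\le Cdt^2$. Choose $t$ to be a small constant times $1/d$. Then $\|q_t-q\|\le1$, and $q\le q_t\le(1+\vartheta)q$ on $\cC(\bs)$. Therefore
\[
Q(x)=\gamma\,e^{-\|x\|^2/2}q_t(x),\qquad\gamma=\frac{\lambda}{8\Delta\sqrt d},
\]
is a nonnegative kernel expansion with $\|Q\|\le7/8$.

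Let $\ba$ have loss at most $4\eps$. Form $\ba'$ by keeping the actions at $z_0$ and following a maximum cut at the other states. The two embeddings differ by at most $2\vartheta$. Their Gaussian factors thus have ratio at least $e^{-2\vartheta}$, and both are at least $e^{-1/2}$. The inequality $Q(\mu(\bs,\ba))\ge Q(\mu(\bs,\ba'))-4\eps$ gives
\[
(1+\vartheta)\cut(u)\ge e^{-2\vartheta}\cut^*-\frac{\sqrt e\,\eps}{\gamma(n_0/N)^2}\ge e^{-2\vartheta}\cut^*-C\eps d^{5/2}.
\]
Since $\cut^*\ge d/4$, a small enough $c$ ensures $\cut(u)\ge(1-\xi)\cut^*$. Time $2^{o(\eps^{-2/3})}$ is $2^{o(d)}$, which contradicts Assumption \ref{asu:eth}.

\vskip4pt
\noindent{\bf Learning.} In parts (a) and (b), $0\le Q\le1$ everywhere. Consider the one-stage process that starts at $\bs$ and pays a Bernoulli reward with mean $Q(\mu(\bs,\ba))$. With $\nu_1$ the point mass at $\bs$, it satisfies both assumptions with $R=\Phi=1$ and $\psi_T=0$. We can simulate each reward in polynomial time, and executing the learned policy solves the greedy problem.

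All numbers in these reductions can be computed to $b$ bits in time $\poly(d,b)$. The gaps are inverse polynomial in $d$. Polynomially many bits therefore suffice, including for the simulation of $2^{o(d)}$ rewards. \qed

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma \ref{lem:curv}}\label{pf:curv}

Let $f_l[w]$ be the contraction of $f_l$ with $w$ in one slot. Define $M\succeq0$ by
\[
\la w,Mw\ra=\sum_{l\ge1}\|f_l[w]\|^2.
\]
Summing over an orthonormal basis gives $\operatorname{tr}M\le\|Q\|^2\le1$. For $\|x\|\le1$, the Cauchy--Schwarz inequality gives
\[
\|\nabla^2f(x)w\|^2\le\Bigl(\sum_{l\ge2}\frac{l(l-1)}{\sqrt{l!}}\|f_l[w]\|\Bigr)^2
\le\sum_{l\ge2}\frac{l^2(l-1)^2}{l!}\,\la w,Mw\ra=7e\,\la w,Mw\ra.
\]
Hence $(\nabla^2f(x))^2\preceq25M$. The square root is operator monotone, so $D=5M^{1/2}$ has the stated properties.

For a kernel expansion, $f_l=\sum_j\beta_jy_j^{\otimes l}/\sqrt{l!}$ with $\beta_j=\alpha_je^{-\|y_j\|^2/2}$. Thus $M$ is given explicitly by
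\[
M=\sum_{i,j}\beta_i\beta_j\,\frac{e^{\la y_i,y_j\ra}-1}{\la y_i,y_j\ra}\,y_i\otimes y_j,
\]
where the fraction is one if its denominator vanishes.

In the same way, $|f|\le\sqrt e$ and $\|\nabla f\|\le\sqrt{2e}$ on the unit ball. The product rule then bounds $\nabla Q$ and $\nabla^2Q$. Finally, independence gives $\EE_\theta\|\mu-\EE_\theta\mu\|^2\le1/N$, and a second-order Taylor expansion at $\EE_\theta\mu$ proves \eqref{eq:round}. \qed

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}

Write $x\in\cC(\bs)$ as $x_0+\sqrt{|\cA|}\,Xz$ with $\|z\|\le1$. In an eigenbasis of $|\cA|X^*DX$, the squared $D$-distance between two points of this form is $\sum_jb_j(z_j-z'_j)^2$. Let $r$ be the number of $b_j$ above $\eps$. For $j\le r$, round $z_j$ toward zero to a multiple of $\sqrt{\eps/(rb_j)}$. Set the remaining coordinates to zero. The result stays in the unit ball, and the squared $D$-error is at most $2\eps$.

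The possible results correspond to vectors $n\in\mathbb Z^r$ with $\sum_jn_j^2\eps/b_j\le r$. Their number is at most
\[
e^r\prod_{j\le r}\sum_{n\in\mathbb Z}e^{-n^2\eps/b_j}\le\prod_{j\le r}e\bigl(1+\sqrt{\pi b_j/\eps}\bigr)\le\prod_{j\le r}8\sqrt{b_j/\eps}.
\]
Depth-first search lists them with polynomial cost per point, since every feasible prefix can be completed by zeros.

For each resulting point $y'\in\cH$, use the Frank--Wolfe method to minimize $\|y-y'\|_D^2$ over $y\in\cC(\bs)$ to accuracy $\eps$, and put the output in $Y$. If $\|x-y'\|_D^2\le2\eps$, then $\|y-y'\|_D^2\le3\eps$. Hence $\|x-y\|_D^2\le(\sqrt2+\sqrt3)^2\eps\le10\eps$. \qed

\subsection{Proof of Lemma \ref{lem:ext}}\label{pf:ext}

Say that a polynomial map from $\cU$ to a Hilbert space has \emph{size} at most $\zeta$ if it can be written as $\sum_qP_q(W^{1/2}\theta)^{\otimes q}$, with linear operators $P_q$ satisfying $\sum_q\|P_q\|\le\zeta$. Size is subadditive, submultiplicative under tensor products, and unchanged by permuting tensor slots.

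Let $\kappa_r(\theta)\in\cH^{\otimes r}$ be the $r$-th cumulant of $\mu(\bs,\ba)$ under $\EE_\theta$. The first cumulant is $x_0+X\theta$. It has size at most two because $X^*X\preceq W$.

Now let $r\ge2$. By independence, $\kappa_r=N^{-r}\sum_i\kappa_{r,i}$, where $\kappa_{r,i}$ is the cumulant of $\phi(s_i,a_i)$. Each moment tensor of $\phi(s_i,a_i)$ is affine in the variables $\theta(i,a)$, and the norms of its coefficients sum to at most two. The cumulant $\kappa_{r,i}$ is a sum of products of moments over partitions of $[r]$. A partition with $p$ blocks has weight $\pm(p-1)!$, and there are at most $r^r$ ordered partitions. Thus $\kappa_{r,i}$ has degree at most $r$, and the norms of its coefficients sum to at most $(2r)^r$.

Orthonormal coordinates for $\theta$ are $\theta(i,a)/\sqrt{N|\cA|}$, and different agents involve disjoint coordinates. For $1\le q\le r$, the degree-$q$ part of $\kappa_r$ is therefore a linear map of $\theta^{\otimes q}$ with Hilbert--Schmidt norm at most
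\[
N^{-r}(N|\cA|)^{q/2}\sqrt N\,(2r)^r.
\]
Changing variables to $W^{1/2}\theta$ costs a factor at most $N^{q/8}$. The total power of $N$ is then at most $1/2-3r/8\le-r/8$. The constant term has norm at most $N^{1-r}(2r)^r$. Summing over $q$, we find that $\kappa_r$ has size at most $(Cr)^rN^{-r/8}$.

The moment $\EE_\theta[\mu^{\otimes j}]$ is the sum, over partitions of $[j]$, of tensor products of the cumulants of the blocks. At most $j^{2p}$ partitions have exactly $p$ elements in nonsingleton blocks. Each of them contributes size at most $C^jj^pN^{-p/8}$. For $j\le l_0$, we have $j^3N^{-1/8}\le1/8$. So $\EE_\theta[\mu^{\otimes j}]$ has degree at most $j$ and size at most $2C^j$.

Finally, $\Psi(\theta)=\sum_{j\le l_0}\la f_j,\EE_\theta[\mu^{\otimes j}]\ra/\sqrt{j!}$, with $\|f_j\|\le1$. Collecting the terms of degree $l$ and symmetrizing gives
\[
\|U_l\|\le\sum_{j\ge l}\frac{2C^j}{\sqrt{j!}}\le\frac{2C^l}{\sqrt{l!}}\sum_{i\ge0}\frac{C^i}{\sqrt{i!}},
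\]
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:coef}}\label{pf:coef}

The coefficients of the orthonormal Legendre polynomial of degree $j$ are at most $4^j\sqrt{2j+1}$ in absolute value. Hence there is an absolute constant $B>1$ such that every coefficient of a polynomial $P$ of degree less than $n$ is at most $B^n\|P\|_2$ in absolute value. The assumed decay gives $\sum_{l\ge n}|c_l|\le CB^{-6n}$. Applying the coefficient bound to the truncation of $g$, we obtain
\[
\sup_l|c_l|\le B^n\|g\|_2+CB^{-5n}\qquad\text{for all }n\ge0.
\]
If $0<\|g\|_2<1$, take the smallest $n$ with $B^{-6n}\le\|g\|_2$. If $\|g\|_2=0$, let $n\to\infty$. If $\|g\|_2\ge1$, the claim follows from $\sup_l|c_l|\le C$. \qed

\end{document}
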